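# Lower Limits on the Mean-Square Error of Unregularized Affine Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The steady-state error of affine projection filters is known mainly through approximate formulas. This paper asks for the least excess mean-square error (EMSE) that any input can produce. We consider unregularized filters with $M$ taps, order $K\le M$, and step size $0<\mu<2$, in white noise of variance $\sigma_v^2$ that is independent of the regressors. The regressors may be dependent, nonstationary, or deterministic, subject to mild rank and integrability conditions. For every $M$, the least EMSE of the standard algorithm is exactly $\sigma_v^2[1-(1-\mu)^K]/[1+(1-\mu)^K]$, and that of the partial rank algorithm is $\mu\sigma_v^2/(2-\mu)$. Spacing the reused regressors $D\ge2$ samples apart can break the first limit. For $\mu=1$ and $M=K$, the infimum is then exactly $\sigma_v^2K/[(K-1)D+1]$. For $\mu=1$ and $M>K$, it is within 1.6 dB of this value. The treatment supplements energy conservation with determinant inequalities.

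**Index Terms**—Affine projection algorithm, data reuse, energy conservation, performance limits, steady-state analysis.

## I. INTRODUCTION

The affine projection algorithm (APA) of Ozeki and Umeda [1] corrects the weights of an adaptive filter with $K$ regressors at a time, where the normalized least mean-squares (NLMS) algorithm uses one. The partial rank algorithm (PRA) [2] makes the same correction once per block of $K$ samples. NLMS with orthogonal correction factors (NLMS-OCF) [3] takes the regressors $D$ samples apart. Shin and Sayed [4] analyzed these filters as one family by means of an exact energy relation.

That relation weights the errors by a random inverse Gram matrix, and approximations are used to remove the weight. In [4], they lead to the small-step expression $\mathrm{EMSE}=\mu\sigma_v^2/(2-\mu)$ for the whole family, and to large-step expressions that grow with $K$. The simulations there also show the error falling as $D$ grows. The analyses in [5] and [6] restore the correlation between the weights and past noise, but retain independence assumptions or special regressor models. Closest to the present work is that of Altieri [8], who extends a white-input calculation of [7]. He assumes that, for small $\mu$, the *unweighted* a priori and a posteriori error energies are approximately equal. These results estimate the error, but they do not bound it.

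In this paper, we ask how small the EMSE of each member of the family can be when the input is arbitrary. We assume no regularization, white noise independent of the regressors, and mild rank and integrability conditions. Theorem 1 gives the exact minimum for APA and PRA, for all $K\le M$ and $0<\mu<2$. The APA value is implicit in [7] and [8] as an approximation for long filters with white input. What is new is that no input can do better, at any filter length. It follows that the approximation of [8] can err in only one direction. It also follows that, for standard APA with $K\ge2$ and $\mu<1$, every input exceeds the small-step expression of [4]. Theorem 2 shows that, at $\mu=1$, a delay lowers the limit by a factor of order $D$ when $K\ge2$, and it gives the exact infimum when $M=K$.

Three ideas are borrowed. The shift property of the error vector is familiar from the fast APA [9]. Log-determinant arguments of a similar spirit underlie time-varying versions of Bode's integral [10]. Appendices B and C adapt devices from the theory of cyclic sums [11], [12].

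We use the following notation:

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean (or spectral) norm and Frobenius norm |
| $A\ge B$ | $A-B$ is nonnegative definite |
| $U^\dagger$ | $U^T(UU^T)^{-1}$ |
| $\boldsymbol\delta_0,\dots,\boldsymbol\delta_{K-1}$ | Columns of the $K\times K$ identity matrix |

All data are real, regressors are row vectors, and logarithms are natural.

Section II states the model. Section III finds the least error of APA and PRA, and Section IV studies the delay. Section V gives examples that can be solved exactly.

## II. DATA MODEL AND APA FAMILY

Let
$$d(i)=\mathbf u_i\mathbf w^\circ+v(i),\tag{1}$$
where $\mathbf u_i$ is $1\times M$ and $\mathbf w^\circ$ is unknown. Fix integers $1\le K\le M$ and $D\ge1$. For $k=0,\dots,K-1$, row $k$ of $U_i$, $\mathbf d_i$, and $\mathbf v_i$ is $\mathbf u_{i-kD}$, $d(i-kD)$, and $v(i-kD)$, respectively. Put
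$$N=(K-1)D+1,\qquad \beta=1-\mu,\qquad P_i=U_i^\dagger U_i.$$
Data are available from time $1-N$. Starting from a fixed $\mathbf w_0$, the update is
$$\mathbf w_i=\mathbf w_{i-1}+\mu U_i^\dagger\mathbf e_i,\qquad \mathbf e_i=\mathbf d_i-U_i\mathbf w_{i-1},\qquad 0<\mu<2.\tag{2}$$
It is applied at the times listed in Table I, and $\mathbf w_i=\mathbf w_{i-1}$ at all other times. This is the family of [4] with zero regularization.

**TABLE I. Members of the family**

| Algorithm | Delay | Update times |
|---|---|---|
| APA (NLMS if $K=1$) | $D=1$ | $1,2,3,\dots$ |
| PRA | $D=1$ | $K,2K,3K,\dots$ |
| NLMS-OCF | $D\ge1$ | $1,2,3,\dots$ |

With $\rho_n=\max_{1\le i\le n}\|U_i^\dagger\|$, we assume the following throughout.

A.1) *The $v(i)$ are uncorrelated, have zero mean and variance $\sigma_v^2>0$, and are independent of the regressor sequence.*

A.2) *Each $U_i$ has rank $K$, the variables $\|\mathbf u_i\|^2$ are uniformly integrable, and $E\log(1+\rho_n)$ is finite and $o(n)$.*

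Every stationary input with finite $E\|\mathbf u_i\|^2$ and $E\log(1+\|U_i^\dagger\|)$ satisfies A.2), because the maximum of $n$ identically distributed integrable variables has mean $o(n)$. So does every bounded deterministic input for which $\|U_i^\dagger\|$ grows subexponentially.

Write $\tilde{\mathbf w}_i=\mathbf w^\circ-\mathbf w_i$, $e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-1}$, and $e(i)=e_a(i)+v(i)$. We define
$$\mathrm{EMSE}=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nEe_a^2(i),\tag{3}$$
which equals the usual steady-state value whenever the learning curve is finite and converges.

The initial condition does not affect (3). To see this, let $\mathbf z_i$ be the weight error in the absence of noise. An update at time $j$ reduces its squared norm by $\mu(2-\mu)\|P_j\mathbf z_{j-1}\|^2$, so $P_j\mathbf z_{j-1}\to0$ along the update times. If $j$ is the first update time with $j\ge i$, then $\mathbf u_i$ is a row of $U_j$, and
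$$|\mathbf u_i\mathbf z_{i-1}|\le\|\mathbf u_i\|\,\|P_j\mathbf z_{j-1}\|.$$
The last factor is at most $\|\mathbf z_0\|$, so uniform integrability gives $E|\mathbf u_i\mathbf z_{i-1}|^2\to0$. The rest of $e_a(i)$ is linear in the noise and uncorrelated with this term.

In the derivations, we may therefore set $\sigma_v^2=1$ and take $\tilde{\mathbf w}_0$ to be independent of everything else, with zero mean and covariance $I$. Covariances will be *conditional on the entire regressor sequence*. Let $C_i$ be the covariance of $\tilde{\mathbf w}_i$, and let $s_i=\mathbf u_iC_{i-1}\mathbf u_i^T$, so that $Ee_a^2(i)=Es_i$. Since $\|I-\mu P_i\|\le1$, the triangle inequality gives
$$(\operatorname{Tr}C_n)^{1/2}\le R_n\triangleq\sqrt M+2n\sqrt K\rho_n.\tag{4}$$
In particular, $E\log^+\det C_n=o(n)$.

## III. LEAST MEAN-SQUARE ERROR OF APA AND PRA

In this section, $D=1$. The difficulty with APA is that each noise sample enters $K$ updates. We first rewrite the filter so that each sample enters once.

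### A. Equivalent Rank-One Recursion

By (2), $\mathbf d_i-U_i\mathbf w_i=\beta\mathbf e_i$. The first $K-1$ entries of this vector are the last $K-1$ entries of $\mathbf e_{i+1}$. Hence, for APA,
$$\mathbf e_i=\sum_{k=0}^{K-1}\beta^ke(i-k)\boldsymbol\delta_k,\qquad i\ge K.\tag{5}$$
Add to $\mathbf w_i$ the corrections that past errors have yet to make:
$$\mathbf x_i=\mathbf w_i+\mu\sum_{k=1}^{K-1}\sum_{t=i+1}^{i+k}\beta^kU_t^\dagger\boldsymbol\delta_k\,e(t-k),\qquad i\ge K-1.\tag{6}$$
Subtracting successive values and using (5) gives $\mathbf x_i-\mathbf x_{i-1}=\mathbf g_ie(i)$, where
$$\mathbf g_i=\mu\sum_{k=0}^{K-1}\beta^kU_{i+k}^\dagger\boldsymbol\delta_k.$$

For $i\le t<i+K$, the regressor $\mathbf u_i$ is row $t-i$ of $U_t$. Thus $\mathbf u_iU_t^\dagger\boldsymbol\delta_k$ is one if $t=i+k$ and zero otherwise. It follows that $\mathbf u_i\mathbf x_{i-1}=\mathbf u_i\mathbf w_{i-1}$ and that, for $i\ge K$,
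$$\boxed{\mathbf x_i=\mathbf x_{i-1}+\mathbf g_i\,[d(i)-\mathbf u_i\mathbf x_{i-1}],\qquad \mathbf u_i\mathbf g_i=1-\beta^K.}\tag{7}$$
This recursion has exactly the same output errors as APA. Its gain depends on future regressors, which is harmless because we condition on all of them.

### B. Determinant Relation

Let $\Sigma$ be $M\times M$ and positive definite. Let $H$ be $L\times M$ and $G$ be $M\times L$, with $HG=(1-b)I$ and $|b|<1$. Consider the covariance update
$$\Sigma'=(I-GH)\Sigma(I-GH)^T+GG^T.\tag{8}$$
We have $(I-GH)G=bG$ and $\det(I-GH)=b^L$. For $b\ne0$, therefore,
$$\Sigma'=(I-GH)(\Sigma+b^{-2}GG^T)(I-GH)^T,$$
and
$$\boxed{\det\Sigma'=\det\Sigma\cdot\det\left(b^2I+G^T\Sigma^{-1}G\right).}\tag{9}$$
The case $b=0$ follows by scaling $G$ and using continuity. Since $G$ has full column rank, $\Sigma'$ is positive definite.

The inequality $\Sigma^{-1}\ge H^T(H\Sigma H^T)^{-1}H$ gives
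$$G^T\Sigma^{-1}G\ge(1-b)^2(H\Sigma H^T)^{-1}.$$
If $\lambda_1,\dots,\lambda_L$ are the eigenvalues of $H\Sigma H^T$, then
$$\log\frac{\det\Sigma'}{\det\Sigma}\ge\sum_{l=1}^L\psi(\lambda_l),\qquad \psi(s)=\log\left(b^2+\frac{(1-b)^2}{s}\right).$$
The function $\psi$ is convex, because $\psi''(s)=s^{-2}-b^4[b^2s+(1-b)^2]^{-2}>0$. It vanishes at $s=(1-b)/(1+b)$, where its slope is $-(1+b)^2$. Bounding $\psi$ from below by this tangent yields
$$\boxed{\operatorname{Tr}(H\Sigma H^T)\ge L\,\frac{1-b}{1+b}-\frac1{(1+b)^2}\log\frac{\det\Sigma'}{\det\Sigma}.}\tag{10}$$
The left side is an unweighted error variance, and the last term telescopes over time.

### C. Lower Bound

For APA, let $\Sigma_i$ be the covariance of $\mathbf x_i$. Since $v(i)$ is uncorrelated with $\mathbf x_{i-1}$, recursion (7) gives (8) with $H=\mathbf u_i$, $G=\mathbf g_i$, and $b=\beta^K$. Moreover, $s_i=\mathbf u_i\Sigma_{i-1}\mathbf u_i^T$.

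Regard $\mathbf w_0$ as an observation of $\mathbf w^\circ$ with error covariance $I$. Then $\mathbf x_{K-1}$ is a linear unbiased estimator based on $\mathbf w_0$ and $d(1-K),\dots,d(K-1)$. By the Gauss–Markov theorem,
$$\Sigma_{K-1}\ge\Big(I+\sum_{|j|<K}\mathbf u_j^T\mathbf u_j\Big)^{-1}.$$
Thus every $\Sigma_i$ is positive definite, and $-\log\det\Sigma_{K-1}\le\sum_{|j|<K}\|\mathbf u_j\|^2$, which has finite mean. At the other end, (4) and (6) give
$$(\operatorname{Tr}\Sigma_n)^{1/2}\le R_n+2K^2\rho_{n+K}\Big(1+R_n\max_{n-K<j\le n}\|\mathbf u_j\|\Big),$$
so that $E\log^+\det\Sigma_n=o(n)$. Summing (10), we get
$$\sum_{i=K}^ns_i\ge(n-K+1)\frac{1-b}{1+b}-\frac1{(1+b)^2}\log\frac{\det\Sigma_n}{\det\Sigma_{K-1}}.\tag{11}$$
Taking expectations and dividing by $n$ gives $\mathrm{EMSE}\ge(1-b)/(1+b)$.

For PRA, each update uses fresh noise. The step from $C_{i-K}$ to $C_i$ is (8) with $H=U_i$, $G=\mu U_i^\dagger$, and $b=\beta$. The weights are frozen within a block, so
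$$\operatorname{Tr}(U_iC_{i-K}U_i^T)=s_{i-K+1}+\dots+s_i.$$
Summing (10) over blocks, and using $C_0=I$ and (4), gives the same bound with $b=\beta$.

### D. Attainment of the Bound

The matching upper bound comes from energy conservation. With $B_i=(U_iU_i^T)^{-1}$, expanding (2) gives the relation of [4] in the form
$$\|\tilde{\mathbf w}_i\|^2=\|\tilde{\mathbf w}_{i-1}\|^2-\mu(2-\mu)\mathbf e_i^TB_i\mathbf e_i+2\mu\mathbf v_i^TB_i\mathbf e_i.\tag{12}$$
Suppose that, for some constant $c>0$,
$$\|cB_i-I\|\le\eta\le\tfrac12\qquad\text{for all }i.\tag{13}$$
All second moments are then finite. At update times $i\ge K$, the quantity $\theta=E\mathbf v_i^T\mathbf e_i$ equals $(1-\beta^K)/\mu$ for APA, by (5), and equals $K$ for PRA. Let $\bar e_n$ be the average of $E\|\mathbf e_i\|^2$ over the update times in $[K,n]$. Summing (12) and discarding the final energy gives
$$(2-\mu)(1-\eta)\bar e_n\le2\theta+2\eta\sqrt{K\bar e_n}+o(1).$$
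Hence $\limsup\bar e_n\le2\theta/(2-\mu)+O(\eta)$.

For APA, $\|\mathbf e_i\|^2=\sum_k\beta^{2k}e^2(i-k)$, and the coefficients sum to $(1-\beta^{2K})/[\mu(2-\mu)]$. For PRA, $\|\mathbf e_i\|^2$ is the sum of the $K$ squared output errors in a block. Since $Ee^2(i)=1+Es_i$, both cases give $1+\mathrm{EMSE}\le2/(1+b)+O(\eta)$. We have proved the following.

*Theorem 1 [Least EMSE]:* Let $K\le M$ and $0<\mu<2$. Under A.1) and A.2),
$$\boxed{\mathrm{EMSE}_{\rm APA}\ge\sigma_v^2\,\frac{1-(1-\mu)^K}{1+(1-\mu)^K},\qquad \mathrm{EMSE}_{\rm PRA}\ge\frac{\mu\sigma_v^2}{2-\mu}.}\tag{14}$$
Equality holds in both when $U_iU_i^T=cI$ for all $i$. Under (13), each EMSE exceeds its bound by $O(\eta)\sigma_v^2$, with a constant that depends only on $K$ and $\mu$. $\square$

A tapped delay line driven by an impulse train of period $M$ has $U_iU_i^T=I$. The bounds are therefore minima for every $M\ge K$, even among inputs with shift structure. A uniformly random phase makes this input stationary.

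### E. Consequences

Let $\mathbf e_{a,i}=U_i\tilde{\mathbf w}_{i-1}$ and $\mathbf e_{p,i}=U_i\tilde{\mathbf w}_i$. The variance relation of [4] equates their steady-state energies under the weight $B_i$. For APA, (5) shows that entry $k$ of $\mathbf e_{a,i}$ is
$$\beta^ke_a(i-k)-(1-\beta^k)v(i-k).$$
Entry $k$ of $\mathbf e_{p,i}$ has $\beta^{k+1}$ in place of $\beta^k$. If the learning curve is finite and converges, the difference of the energies telescopes in $k$, and (14) gives
$$\lim_{i\to\infty}\left(E\|\mathbf e_{a,i}\|^2-E\|\mathbf e_{p,i}\|^2\right)=(1-\beta^{2K})\,\mathrm{EMSE}-(1-\beta^K)^2\sigma_v^2\ge0.\tag{15}$$
Removing the weight thus turns the conservation law into an inequality. The approximation of [8] amounts to setting (15) to zero.

Relation (9) also gives a penalty for input correlation. Consider APA with $\mu=1$ and $K\ge2$, so that $\mathbf x_i=\mathbf w_i$ and $\mathbf g_i=U_i^\dagger\boldsymbol\delta_0$. Let $\kappa_i=\mathbf u_i\mathbf g_{i-1}$, which is the first coefficient in the least-squares prediction of $\mathbf u_i$ from its $K$ predecessors. For $i>K$, the row $\mathbf y=\mathbf u_i-\kappa_i\mathbf u_{i-1}$ satisfies $\mathbf y\mathbf g_i=1$ and $\mathbf y\tilde{\mathbf w}_{i-1}=e_a(i)+\kappa_iv(i-1)$. The coefficient of $v(i-1)$ in $e_a(i)$ is $-\kappa_i$, so this sum has variance $s_i-\kappa_i^2$. By (9) and the Cauchy–Schwarz inequality,
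$$\log\frac{\det\Sigma_i}{\det\Sigma_{i-1}}\ge-\log(s_i-\kappa_i^2)\ge1+\kappa_i^2-s_i.$$
Summing as in (11), we obtain, for $\mu=1$ and $K\ge2$,
$$\mathrm{EMSE}_{\rm APA}\ge\sigma_v^2\Big(1+\liminf_{n\to\infty}\frac1n\sum_{i=K+1}^nE\kappa_i^2\Big).\tag{16}$$

Finally, suppose that $\mathbf w^\circ$ follows a random walk independent of the noise and the regressors. The drift adds an uncorrelated term to $e_a(i)$, so the lower bounds on the EMSE in this paper also hold in tracking.

## IV. EFFECT OF THE DELAY PARAMETER

For $D\ge2$, other updates intervene between successive uses of a sample, and (5) fails. We now take $\mu=1$ and $K,D\ge2$. The limit for $D=1$ would be $\sigma_v^2$.

### A. Filters With $M=K$

Here $\tilde{\mathbf w}_i=-U_i^{-1}\mathbf v_i$. Defining the row $\mathbf a_i=\mathbf u_{i+1}U_i^{-1}$, we have
$$\mathbf u_{i+1}=\mathbf a_iU_i,\qquad s_{i+1}=\|\mathbf a_i\|^2.\tag{17}$$
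The question is how small these coefficients can be while the recursion sustains $K$ independent solutions. The following lemma is proved in Appendix A.

*Lemma 1:* Let $A$ be strictly lower triangular. Let $\mathcal R$ and $\mathcal C$ be index sets of size $K$, and suppose that the rows of $A$ indexed by $\mathcal C$ vanish. Let $p(t)$ be the minor of $(I-tA)^{-1}$ with rows $\mathcal R$ and columns $\mathcal C$. If $p(1)\ne0$ and $p(t)=t^mq(t^D)$, where $q$ is a polynomial and $D\ge2$, then
$$\|A\|_F^2\ge m+2\log|p(1)|.\tag{18}$$

To apply it, take $n\ge2N$. Let $A$ be the $n\times n$ matrix whose entry $(i+1,\,i-kD)$ is entry $k$ of $\mathbf a_i$, for $N\le i<n$, and whose other entries are zero. Let $Y$ have rows $\mathbf u_1,\dots,\mathbf u_N$. By (17), the matrix with rows $\mathbf u_1,\dots,\mathbf u_n$ is
$$(I-A)^{-1}\begin{bmatrix}Y\\0\end{bmatrix}.$$
Its rows in $\mathcal R=\{n-kD:0\le k<K\}$ form $U_n$.

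Let $\Delta$ be the sum of the absolute values of the $K\times K$ minors of $Y$. By the Cauchy–Binet formula, some $\mathcal C\subset\{1,\dots,N\}$ satisfies
$$|p(1)|\ge|\det U_n|/\Delta\ge\rho_n^{-K}/\Delta.$$

Each nonzero entry of $A$ lies at a lag $1+kD\le N$. Hence $(A^l)_{ij}\ne0$ requires both $l\equiv i-j\pmod D$ and $l\ge(i-j)/N$. All exponents in $p(t)$ are therefore congruent modulo $D$, and all are at least $K(n-2N)/N$. Lemma 1 gives
$$\sum_{i=N+1}^ns_i=\|A\|_F^2\ge\frac KN(n-2N)-2K\log\rho_n-2\log\Delta.\tag{19}$$
Since $E\log^+\Delta<\infty$, assumption A.2) yields $\mathrm{EMSE}\ge K/N$.

### B. General Filter Length

For $M>K$, the weights retain information from before the current window. Appendix B shows that this memory can lower the bound by at most a constant factor. Appendix C constructs inputs that approach $K/N$. Together with (19), they establish the following.

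*Theorem 2 [Least EMSE With Delay]:* Let $\mu=1$, $2\le K\le M$, $D\ge2$, and $N=(K-1)D+1$. Let $\zeta$ be the infimum of $\mathrm{EMSE}/\sigma_v^2$ for NLMS-OCF over all data satisfying A.1) and A.2). Then
$$\boxed{\zeta=\frac KN\quad(M=K),\qquad\quad 2^{K/N}-1\le\zeta\le\frac KN\quad(M>K).}\tag{20}$$
$\square$

Because $2^x-1\ge x\log2$, the two bounds for $M>K$ differ by less than 1.6 dB.

The spacing of the lags is essential in (19). In the scalar analog where all lags $1,\dots,N$ are allowed, the least cost is a Shapiro–Diananda cyclic sum. Its infimum per term is strictly below $1/N$ for every $N\ge2$ [11], [12]; see [13] for recent work on its asymptotic value.

## V. EXAMPLES

### A. Size of the Limit

Table II evaluates (14). Its first column of values is both the PRA minimum and the small-step expression of [4]. As $\mu\to0$, the APA minimum is asymptotically $K$ times that expression.

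**TABLE II. Least value of $\mathrm{EMSE}/\sigma_v^2$ for APA**

| | $K=1$ | $K=2$ | $K=4$ | $K=8$ |
|---|---|---|---|---|
| $\mu=0.04$ | 0.020 | 0.041 | 0.081 | 0.162 |
| $\mu=0.1$ | 0.053 | 0.105 | 0.208 | 0.398 |
| $\mu=0.5$ | 0.333 | 0.600 | 0.882 | 0.992 |

### B. Impulse Train

Let $M=K\ge2$, $\mathbf u_i=\boldsymbol\delta_{i\bmod K}^T$, and $0<\mu<1$, with $D$ coprime to $K$. Then $U_i$ is a permutation matrix, and the weight of $d(i-lK)$ in $\mathbf u_i\mathbf w_{i-1}$ is $\mu\sum_{k:\,kD<lK}\beta^{lK-1-kD}$ for $i-lK\ge1$.

Write $kD=l_kK-1-r_k$ with $0\le r_k<K$, and set $b=\beta^K$ and $\pi_k=\mu\beta^{r_k}/(1-b)$. The $r_k$ are distinct, so the $\pi_k$ are positive and sum to one. Summing the squared weights gives
$$\mathrm{EMSE}=\sigma_v^2\,\frac{1-b}{1+b}\sum_{k,k'}\pi_k\pi_{k'}\,b^{|l_k-l_{k'}|}.$$
For $D=1$, the double sum is one. For $D\ge2$, it is smaller, because $l_{K-1}>l_0$. Thus a delay can break the APA limit at every $\mu\in(0,1)$, even on a tapped delay line. As $D\to\infty$, only the diagonal terms remain, and the EMSE tends to $\mu\sigma_v^2/(2-\mu)$.

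### C. Sinusoid

Let $M=K=2$ and $\mu=1$, and drive a tapped delay line with $\cos(\omega i+\phi)$. Put $c=2\cos\omega$, with $0<|c|<2$.

For $D=1$, we have $\mathbf a_i=[c,\,-1]$. The EMSE is $(1+c^2)\sigma_v^2$, so (16) holds with equality.

For $D=2$, we have $\mathbf a_i=[c-1/c,\,-1/c]$. The EMSE is $(c^2-2+2/c^2)\sigma_v^2$. Its minimum is $(2\sqrt2-2)\sigma_v^2\approx0.83\sigma_v^2$, compared with the infimum $2\sigma_v^2/3$ over all inputs. For $c^2<2/3$, however, the delay increases the error.

## VI. CONCLUSIONS

Under A.1) and A.2), we found the least EMSE of unregularized APA and PRA for all orders, filter lengths, and step sizes $0<\mu<2$. A determinant relation gave the lower bounds, and energy conservation showed that orthogonal regressors of equal norm attain them. For $\mu=1$ and $K\ge2$, a delay lowers the limit by a factor of order $D$.

The answer for delayed filters is incomplete. The constant is exact only for $M=K$, and the infimum for $\mu\ne1$ is not determined. The inputs that approach $K/N$ are ill conditioned and are not required to have shift structure, so the infimum over tapped delay lines may be larger. Fixed positive regularization is not covered.

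## APPENDIX A
## PROOF OF LEMMA 1

Let $S_{\mathcal R}$ and $S_{\mathcal C}$ consist of the columns of $I$ indexed by $\mathcal R$ and $\mathcal C$. For $|z|=1$, set $A_z=A+zS_{\mathcal C}S_{\mathcal R}^T$. The added entries lie in zero rows of $A$, so $\|A_z\|_F^2=\|A\|_F^2+K$.

Let $z$ be uniform on the unit circle. Let $t$ be an independent, circularly symmetric complex variable with $\Pr(|t|^2>x)=1/x$ for $x\ge1$. Then $E\log|t|=1/2$. We bound
$$\Lambda=E\log|\det(I-tA_z)|$$
from both sides. The integrand is at most a constant times $1+\log|t|$, so the order of integration is immaterial. We use Jensen's formula in the following form: the average of $\log|t-\xi|$ over the phase of $t$ is $\log\max(|t|,|\xi|)$.

For any complex $\lambda$,
$$E\log|1-t\lambda|=\tfrac12E\log^+|t\lambda|^2=\tfrac12\int_0^\infty\Pr(|t\lambda|^2>e^y)\,dy\le\tfrac12|\lambda|^2.$$
By Schur's inequality, the squared moduli of the eigenvalues of $A_z$ sum to at most $\|A_z\|_F^2$. Hence
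$$\Lambda\le\tfrac12\left(\|A\|_F^2+K\right).\tag{21}$$

On the other hand, $\det(I-tA)=1$, so
$$\det(I-tA_z)=\det\left(I_K-tz\,S_{\mathcal R}^T(I-tA)^{-1}S_{\mathcal C}\right).$$
For almost every $t$, this is a polynomial in $z$ with leading coefficient $(-t)^Kp(t)$. Jensen's formula in $z$ gives
$$\Lambda\ge E\log|t^Kp(t)|=\tfrac12(K+m)+E\log|q(t^D)|.\tag{22}$$
For each root $\xi$ of $q$, the conditions $D\ge2$ and $|t|\ge1$ imply
$$E\log|t^D-\xi|\ge E\log\max(|t|^2,|\xi|)=\begin{cases}1,&|\xi|\le1,\\ \log|\xi|+1/|\xi|,&|\xi|>1.\end{cases}$$
In both cases, this is at least $\log(1+|\xi|)\ge\log|1-\xi|$. Factoring $q$ gives $E\log|q(t^D)|\ge\log|q(1)|=\log|p(1)|$. Comparing (21) and (22) proves (18). $\square$

## APPENDIX B
## LOWER BOUND IN THEOREM 2 FOR $M>K$

The argument extends Sadov's block estimate for scalar cyclic sums [11] to a vector filter with unbounded memory.

Given the regressors, $\mathbf w_0$ and the $d(j)$ are linear observations of $\mathbf w^\circ$ with identity error covariance. Let $\mathcal X$ be their design matrix. The information matrix of a linear statistic is $\mathcal X^TQ\mathcal X$, where $Q$ is the orthogonal projector onto the row space of the map defining the statistic. Information does not increase under linear processing, and it adds over statistics formed from disjoint observations. If a linear unbiased estimator can be formed from a statistic with information $J$, then $J$ is invertible and the estimator has covariance at least $J^{-1}$.

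Let $J_i$ be the information in
$$\mathbf y_i=(\mathbf w_i,\,d(i-N+1),\dots,d(i)),$$
and put $X_l=\sum_{j=1}^l\mathbf u_{i+j}^T\mathbf u_{i+j}$. The unbiased estimator $\mathbf w_{i+l-1}$ is computed from $\mathbf y_i$ and $l-1$ new samples. Hence
$$1+s_{i+l}\ge1+\mathbf u_{i+l}(J_i+X_{l-1})^{-1}\mathbf u_{i+l}^T=\frac{\det(J_i+X_l)}{\det(J_i+X_{l-1})}.$$
With $X=X_N$, it follows that
$$\sum_{l=1}^N\log(1+s_{i+l})\ge\log\frac{\det(J_i+X)}{\det J_i}.\tag{23}$$

Since $\mu=1$,
$$\mathbf w_{i+N}=(I-P_{i+N})\mathbf w_{i+N-1}+U_{i+N}^\dagger\mathbf d_{i+N},$$
and $\mathbf d_{i+N}$ contains only new samples. Thus $\mathbf y_{i+N}$ depends on $\mathbf y_i$ through a map of rank at most $M-K$. Consequently, $J_{i+N}\le J'+X$, where $0\le J'\le J_i$ and $\operatorname{rank}J'\le M-K$.

Apply a congruence that makes $J_i=I$. Then $J'\le\Pi$ for an orthogonal projector $\Pi$ of rank $M-K$. Partition $X$ according to the range and kernel of $\Pi$, and define the $K\times K$ matrix
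$$Z=X_{22}-X_{21}(I+X_{11})^{-1}X_{12}\ge0.$$
Then
$$\det(I+X)=\det(I+X_{11})\det(I+Z),\qquad \det(\Pi+X)=\det(I+X_{11})\det Z.$$
Since $\det(I+Z)^2\ge4^K\det Z$ and $\det(I+X_{11})\ge1$, we get $\det(I+X)^2\ge4^K\det(\Pi+X)$. Undoing the congruence and using (23),
$$\sum_{l=1}^N\log(1+s_{i+l})\ge K\log2+\tfrac12\log\frac{\det J_{i+N}}{\det J_i}.$$

Sum over $i=0,N,2N,\dots$. We have $J_0=I+\sum_{j=1-N}^0\mathbf u_j^T\mathbf u_j$ and $J_n\ge C_n^{-1}$, so by (4) the boundary terms lose only $o(n)$ in expectation. Concavity of the logarithm then gives $\log(1+\mathrm{EMSE})\ge(K/N)\log2$. $\square$

## APPENDIX C
## UPPER BOUND IN THEOREM 2

It suffices to take $M=K$, since the regressors can be padded with zeros. The idea is to keep only $K$ of every $N$ regressors appreciably different from zero. Sparse patterns of this kind occur in Drinfeld's construction [12]. The work lies in keeping every $U_i$ invertible.

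Group the regressors into frames, which are $N\times K$ matrices of $N$ consecutive rows. Given the first frame, generate the others by $\mathbf u_{i+1}=\mathbf a_iU_i$ with freely chosen $\mathbf a_i$. The choice $\mathbf a_i=[c,0,\dots,0,1]$ gives
$$\mathbf u_{i+1}=\mathbf u_{i+1-N}+c\,\mathbf u_i.$$
Taking $c=0$ throughout a frame repeats the preceding frame. Taking $c\ne0$ at one position adds to that row a multiple of the cyclically preceding row. Commutators of these operations give all elementary row additions, so they generate all matrices of determinant one. Since $K<N$, any frame of rank $K$ can be steered to any other in finitely many frames.

Fix a frame $Y$ in which every $K$ rows are independent, and let $Y_*=[I_K\ \ 0]^T$. Use the following schedule.

1. Start from $Y$ and steer to $Y_*$.
2. Repeat $Y_*$ for $r$ frames, using $\mathbf a_i=[0,\dots,0,1]$ for its $K$ nonzero rows and $\mathbf a_i=0$ for the others.
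3. Steer back to $Y$.

As $r\to\infty$, the schedule has length $rN+O(1)$ and total cost $\sum\|\mathbf a_i\|^2=rK+O(1)$.

Now fix $r$. The determinant of each $U_i$ contained in this finite sequence is a polynomial in the coefficients. None of these polynomials vanishes identically: choosing every $\mathbf a_i=[0,\dots,0,1]$ repeats $Y$, and each $U_i$ then consists of $K$ distinct rows of $Y$. An arbitrarily small perturbation of the coefficients therefore makes all these $U_i$ invertible.

Extend the perturbed sequence periodically. Its first frame is $Y$, and its last frame is arbitrarily close to $Y$. The matrices $U_i$ that straddle a junction are therefore invertible, and the $N$ coefficient rows that produce the first frame are close to $[0,\dots,0,1]$. The resulting periodic input satisfies A.2), and (17) gives
$$\frac{\mathrm{EMSE}}{\sigma_v^2}=\frac{rK+O(1)}{rN+O(1)}\longrightarrow\frac KN.\qquad\square$$
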